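\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\midp}{mid}

\title{A Midpoint Proof of Global Convergence in the\\ Dominant Aligned Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AliAhmad and Shukla proved that gradient, Gauss--Newton, and Newton methods
still converge to stationarity when each step is confined to a dominant aligned
subspace (DAS). Their proof, like the classical ones, analyzes each step-length
rule separately. We derive the whole result from one inequality: over any
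interval of step lengths, the mean relative slope of the loss is at least an
affine function of the interval's midpoint. The Wolfe curvature test concerns
this mean over a single point, and the Armijo test concerns it over an interval
starting at zero, so one calculation serves both line searches and the fixed
step. The proof is self-contained and gives the theorem at full strength, with
constants that are linear rather than quadratic in the condition number of the
preconditioner. Its ingredients are classical; the contribution is the shorter
argument.
\end{abstract}

\section{Introduction}

Training a neural network means minimizing a nonconvex loss
$\Loss(\theta)$ over a large parameter space $\R^p$. A subspace method moves
along only a few directions at a time,
\[
\theta_{t+1}=\theta_t+\alpha_tp_t,\qquad p_t\in\operatorname{range}(P_t),
\]
where $P_t$ is an orthogonal projector that may change with $t$. Working with
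physics-informed networks, \citet{das} build $P_t$ from the Hessian eigenvectors
on which the gradient has the largest components. Their main theorem,
\emph{Global convergence with a line search} (their Appendix~C.3), shows that a
Wolfe or backtracking step lowers the loss by a fixed multiple of
$\|P_t\nabla\Loss(\theta_t)\|^2$. The smallest squared gradient norm among the
first $T$ iterates is then $O(1/T)$. A companion theorem treats fixed steps.

\paragraph{Related work.}
The acceptance tests are those of \citet{armijo} and \citet{wolfe}. The standard
analysis of Wolfe steps is Zoutendijk's \citep[Theorem~3.2]{nw}, and
\citet{christianson} gives a short convergence proof for variants of the Wolfe
and Goldstein rules. For backtracking, \citet{das} follow \citet{hoang}, who
bound the slope and the length of the direction separately in terms of the
projected gradient. The work closest to ours is the variable-metric analysis of
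backtracking by \citet{tseng} and \citet[Lemma~1]{lee}. From it we take the idea
of bounding the squared length of the direction by its own slope; our
backtracking step bound is theirs in the smooth case with exact subproblem
solves. The ratio of actual to linearly predicted decrease, which appears below
as a mean slope, is known as the Goldstein quotient \citep{neumaier}.

In this work we read the Armijo and curvature tests as statements about the same
average on different intervals. One bound on that average then replaces the
separate analyses.

\section{Motivation}

We aim for a proof that (1) uses the smoothness of the loss once, before any
step-length rule is chosen; (2) needs no angle estimate and no step threshold
that depends on the iterate; and (3) loses nothing in the constants. The third
requirement rules out the obvious way of merging the two line searches. Applying
the mean value theorem to a rejected Armijo trial does produce a point
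satisfying a curvature condition, but this costs a factor of two in the step
bound. Averaging keeps that factor.

\section{Mathematical Preliminaries}
\label{sec:prelim}

\subsection{Gradient--Hessian Alignment}
\label{sec:alignment}

Let $\Loss:\R^p\to\R$ be continuously differentiable and put
$g_t=\nabla\Loss(\theta_t)$. At iteration $t$, let $V_t\in\R^{p\times k_t}$ be
any matrix with orthonormal columns, and let $P_t=V_tV_t^\top$.

The DAS is the following choice, for $\Loss$ of class $C^2$. Expand $g_t$ in an
orthonormal eigenbasis of $\nabla^2\Loss(\theta_t)$ and sort the eigenvectors by
decreasing squared coefficient. Keep either the first $k$, or the shortest
initial segment whose squared coefficients total at least $\tau\|g_t\|^2$, where
$\tau\in(0,1]$. The first rule gives $\|P_tg_t\|^2\ge(k/p)\|g_t\|^2$, since the
mean of the $k$ largest terms is at least the mean of all $p$. The second gives
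$\|P_tg_t\|^2\ge\tau\|g_t\|^2$ by definition.

\subsection{Search Directions and Step-Length Rules}

The iteration is
\begin{equation}
\theta_{t+1}=\theta_t+\alpha_tp_t,\qquad p_t=-V_tM_tV_t^\top g_t,
\label{eq:iteration}
\end{equation}
with $M_t$ symmetric positive definite. The choice $M_t=I$ is DAS-GD, while
DAS-GN and DAS-Newton take for $M_t$ the inverse of a regularized reduced
curvature matrix. A run that reaches $g_t=0$ is regarded as constant from then
on. A trial step $\alpha>0$ may be subjected to the Armijo and curvature tests,
\begin{align}
\Loss(\theta_t+\alpha p_t)&\le\Loss(\theta_t)+c_1\alpha\,g_t^\top p_t,
\label{eq:armijo}\\
\nabla\Loss(\theta_t+\alpha p_t)^\top p_t&\ge c_2\,g_t^\top p_t,
\label{eq:curvature}
\end{align}
where $0<c_1<c_2<1$. A \emph{Wolfe step} is any step that passes both.
\emph{Backtracking} tries
$\alpha_t^{(0)},\beta\alpha_t^{(0)},\beta^2\alpha_t^{(0)},\dots$, with
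$\beta\in(0,1)$, and returns the first trial that passes \eqref{eq:armijo}.

\subsection{Standing Assumptions}

The hypotheses are those of \citet{das}.

\begin{assumption}[Lower bound]\label{ass:lb}
$\Loss_{\inf}:=\inf\Loss$ is finite.
\end{assumption}

\begin{assumption}[Lipschitz gradient]\label{ass:lip}
For some $L>0$ and all $\theta,\theta'$,
$\|\nabla\Loss(\theta)-\nabla\Loss(\theta')\|\le L\|\theta-\theta'\|$.
\end{assumption}

\begin{assumption}[Bounded preconditioners]\label{ass:prec}
The eigenvalues of every $M_t$ lie in a fixed interval $[m,M]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}[Uniform alignment]\label{ass:align}
For some $\rho_{\min}\in(0,1]$ and all $t$,
$\|P_tg_t\|^2\ge\rho_{\min}\|g_t\|^2$.
\end{assumption}

By Section~\ref{sec:alignment}, the DAS satisfies Assumption~\ref{ass:align}
with $\rho_{\min}=k/p$ or $\rho_{\min}=\tau$.

\section{Convergence of DAS-Restricted Methods}

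\subsection{Global convergence}
\label{sec:global}

This subsection contains the entire proof. Fix $t$ with $P_tg_t\ne0$ and put
$u=V_t^\top g_t$. The initial rate of descent and the \emph{relative slope} at
step length $a\ge0$ are
\[
s=-g_t^\top p_t=u^\top M_tu>0,\qquad
\sigma(a)=-\frac{\nabla\Loss(\theta_t+ap_t)^\top p_t}{s}.
\]
For a compact interval $K\subset[0,\infty)$, write $\midp K$ for its midpoint
and $\bar\sigma(K)$ for the mean of $\sigma$ over it, with
$\bar\sigma(\{a\})=\sigma(a)$. By the fundamental theorem of calculus,
\begin{equation}
\Loss(\theta_t)-\Loss(\theta_t+\alpha p_t)=\alpha\,\bar\sigma([0,\alpha])\,s.
\label{eq:drop}
\end{equation}
Thus the Armijo test says $\bar\sigma([0,\alpha])\ge c_1$, and the curvature
test says $\bar\sigma(\{\alpha\})\le c_2$.

\begin{lemma}[Midpoint bound]\label{lem:mid}
Under Assumptions~\ref{ass:lip} and~\ref{ass:prec},
\[
\bar\sigma(K)\ge1-LM\midp K .
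\]
In particular, $\bar\sigma(K)\le c$ forces $\midp K\ge(1-c)/(LM)$.
\end{lemma}

\begin{proof}
Every eigenvalue $\lambda$ of $M_t$ satisfies $\lambda^2\le M\lambda$, so
$\|p_t\|^2=u^\top M_t^2u\le Ms$. By Cauchy--Schwarz and
Assumption~\ref{ass:lip},
\begin{equation}
1-\sigma(a)=\frac{\bigl(\nabla\Loss(\theta_t+ap_t)-g_t\bigr)^\top p_t}{s}
\le\frac{La\|p_t\|^2}{s}\le LMa .
\label{eq:slope}
\end{equation}
Average over $a\in K$.
\end{proof}

\begin{theorem}[Global convergence]\label{thm:main}
Let Assumptions~\ref{ass:lb}--\ref{ass:prec} hold, and run
\eqref{eq:iteration} with one of the following rules.
\begin{enumerate}
\item[(a)] \textup{(Wolfe)} Each $\alpha_t$ is a Wolfe step. Put
$\gamma=c_1(1-c_2)\,m/(LM)$.
\item[(b)] \textup{(Backtracking)} The first trials satisfy
$\alpha_t^{(0)}\ge\alpha^{(0)}>0$. Put $\gamma=c_1\alpha_*m$, where
$\alpha_*=\min\{\alpha^{(0)},\,2\beta(1-c_1)/(LM)\}$.
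\item[(c)] \textup{(Fixed step)} $\alpha_t=\alpha\in(0,2/(LM))$. Put
$\gamma=\alpha(1-LM\alpha/2)\,m$.
\end{enumerate}
In case (b), every search terminates with $\alpha_t\ge\alpha_*$. In all cases,
\begin{equation}
\Loss(\theta_{t+1})\le\Loss(\theta_t)-\gamma\|P_tg_t\|^2,
\qquad
\sum_{t\ge0}\|P_tg_t\|^2\le\frac{\Loss(\theta_0)-\Loss_{\inf}}{\gamma},
\label{eq:decrease}
\end{equation}
and so $\|P_tg_t\|\to0$. If Assumption~\ref{ass:align} also holds, then
$\|g_t\|\to0$ and, for every $T\ge0$,
\begin{equation}
\min_{0\le t\le T}\|g_t\|^2\le
\frac{\Loss(\theta_0)-\Loss_{\inf}}{\gamma\,\rho_{\min}\,(T+1)} .
\label{eq:rate}
\end{equation}
\end{theorem}

\begin{proof}
If $P_tg_t=0$, then $p_t=0$, the first trial is accepted, and the claims about
step $t$ are trivial. Otherwise apply Lemma~\ref{lem:mid}.
\begin{enumerate}
\item[(a)] Taking $K=\{\alpha_t\}$ and $c=c_2$ gives
$\alpha_t\ge(1-c_2)/(LM)$.
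\item[(b)] If a trial $\alpha$ is rejected, taking $K=[0,\alpha]$ and $c=c_1$
gives $\alpha/2\ge(1-c_1)/(LM)$. The trials tend to zero, so one is accepted. It
is either the first trial or $\beta$ times a rejected one, whence
$\alpha_t\ge\alpha_*$.
\item[(c)] Taking $K=[0,\alpha]$ gives $\bar\sigma([0,\alpha])\ge1-LM\alpha/2$.
\end{enumerate}
In (a) and (b) the accepted step also has $\bar\sigma([0,\alpha_t])\ge c_1$.
Hence $\alpha_t\,\bar\sigma([0,\alpha_t])\ge\gamma/m$ in every case. Since
$s\ge m\|u\|^2=m\|P_tg_t\|^2$, identity \eqref{eq:drop} gives the first
inequality in \eqref{eq:decrease}, and telescoping gives the second. Under
Assumption~\ref{ass:align} it follows that
$\sum_t\|g_t\|^2\le(\Loss(\theta_0)-\Loss_{\inf})/(\gamma\rho_{\min})$, which
implies both $\|g_t\|\to0$ and \eqref{eq:rate}.
\end{proof}

\subsection{Correspondence with \citet{das}}

\paragraph{The statements.}
Since $M^2/m\ge M$, Assumption~\ref{ass:prec} remains true with $M^2/m$ in place
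of $M$. With this substitution the constants of Theorem~\ref{thm:main} become
\begin{align*}
\text{(a)}\quad&\gamma=\frac{c_1(1-c_2)m^2}{LM^2},\\
\text{(b)}\quad&\gamma=c_1\alpha_{\min}m,\qquad
\alpha_t\ge\alpha_{\min}=\min\Bigl\{\alpha^{(0)},\frac{2\beta(1-c_1)m}{LM^2}\Bigr\},\\
\text{(c)}\quad&\gamma=\alpha\Bigl(m-\frac{LM^2\alpha}{2}\Bigr),\qquad
0<\alpha<\frac{2m}{LM^2}.
\end{align*}
Cases (a) and (b) are exactly their line-search theorem, whose constant $C$ is
$1/\gamma$. Case (c) is their fixed-step theorem; its DAS-GD bounds correspond to
$m=M=1$, $\alpha=1/L$, and $\gamma=1/(2L)$. Without the substitution, the Wolfe
decrease, the second term of the backtracking bound, and the range of fixed steps
are each larger by the factor $M/m$.

\paragraph{The proofs.}
The original argument makes three calculations. For Wolfe steps it bounds
$\alpha_t$ below by a multiple of $-g_t^\top p_t/\|p_t\|^2$ and then estimates
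$(g_t^\top p_t)^2/\|p_t\|^2$. For backtracking it invokes the quadratic upper
bound for smooth functions, solves for a threshold that depends on $t$, and
bounds that threshold. For fixed steps it invokes the quadratic bound again.
Each calculation draws on a preliminary lemma that estimates $g_t^\top p_t$ and
$\|p_t\|$ separately. The variable-metric argument of \citet{tseng} and
\citet{lee} streamlines the backtracking calculation, but Wolfe steps then still
need Zoutendijk's argument and an angle estimate. Here the only analytic estimate
is \eqref{eq:slope}, and a step-length rule enters only through the choice of
$K$.

\subsection{Consequences}

Nothing in this subsection is needed for Theorem~\ref{thm:main}. It recovers the
other global rate results of \citet{das} and examines the constants. The first
deduction is the usual one \citep{karimi}.

\begin{corollary}[Linear rate]\label{cor:pl}
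In the setting of Theorem~\ref{thm:main}, let Assumption~\ref{ass:align} hold,
and suppose that
$\frac12\|\nabla\Loss(\theta)\|^2\ge\mu(\Loss(\theta)-\Loss_{\inf})$ for some
$\mu>0$ and all $\theta$. Then, for all $t$,
\[
\Loss(\theta_{t+1})-\Loss_{\inf}
\le(1-2\gamma\rho_{\min}\mu)\bigl(\Loss(\theta_t)-\Loss_{\inf}\bigr).
\]
For DAS-GD with $\alpha=1/L$ the factor equals $1-\rho_{\min}\mu/L$.
\end{corollary}

\begin{proof}
Insert $\|P_tg_t\|^2\ge2\rho_{\min}\mu(\Loss(\theta_t)-\Loss_{\inf})$ into
\eqref{eq:decrease}.
\end{proof}

\begin{corollary}[Restricted smoothness]
Let $\Loss$ be $C^2$ and $L_{\mathcal A}>0$. In place of
Assumption~\ref{ass:lip}, suppose that
$\|P_t\nabla^2\Loss(\theta_t+ap_t)P_t\|_2\le L_{\mathcal A}$ whenever
$0\le a\le\alpha$ and $\alpha$ is a step tried or taken at iteration $t$. Then
Theorem~\ref{thm:main} and Corollary~\ref{cor:pl} hold with $L_{\mathcal A}$ in
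place of $L$.
\end{corollary}

\begin{proof}
For such $a$, since $p_t=P_tp_t$,
\[
-\sigma'(a)=\frac{p_t^\top\nabla^2\Loss(\theta_t+ap_t)\,p_t}{s}
\le\frac{L_{\mathcal A}\|p_t\|^2}{s}\le L_{\mathcal A}M .
\]
As $\sigma(0)=1$, we get $1-\sigma(a)\le L_{\mathcal A}Ma$ on every interval $K$
used in the proof of Theorem~\ref{thm:main}. This replaces \eqref{eq:slope}.
\end{proof}

\begin{remark}[Wolfe steps exist]
Suppose $P_tg_t\neq0$ and consider the standard auxiliary function
\citep[see][]{more}, which up to sign and scale is
$F(\alpha)=\int_0^\alpha(\sigma(a)-c_1)\,da$. We have $F(0)=0$ and
$F'(0)=1-c_1>0$, while $F(\alpha)\to-\infty$ by \eqref{eq:drop} and
Assumption~\ref{ass:lb}. So $F$ attains its maximum at some $\alpha>0$. There
$F(\alpha)>0$ gives \eqref{eq:armijo}, and $\sigma(\alpha)=c_1<c_2$ gives
\eqref{eq:curvature}.
\end{remark}

\begin{remark}[Sharpness]
Take $\Loss(\theta)=\frac L2\|\theta\|^2$ on $\R^2$, $V_t=I$ (a DAS with
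$k=2$), and $M_t=\operatorname{diag}(M,m)$.

If $g_t=(1,0)^\top$, then $\sigma(a)=1-LMa$, and the midpoint bound is an
equality for every $K$. Hence $(1-c_2)/(LM)$ is a Wolfe step, and backtracking
from just above $2(1-c_1)/(LM)$ returns a step just above
$2\beta(1-c_1)/(LM)$. The fixed step $2/(LM)$ alternates between $\pm\theta_t$
forever. None of the three step bounds can therefore be improved.

If $g_t=(\sqrt m,\sqrt M)^\top$, then $s=2mM$ and $\|p_t\|^2=mM(m+M)$. The
largest decrease available along $p_t$ is
\[
\frac{s^2}{2L\|p_t\|^2}=\frac{2mM}{L(m+M)^2}\,\|g_t\|^2
\le\frac{2m}{LM}\,\|P_tg_t\|^2 .
\]
So no step-length rule can guarantee a per-step constant $\gamma$ above
$2m/(LM)$.
\end{remark}

\section{Discussion}

\subsection{Scope of the Contribution}

The original proof is already elementary, and we claim no new convergence
principle. Nor do we claim priority for the linear dependence on $M/m$, which is
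familiar in variable-metric methods. On $K=[0,\alpha]$, Lemma~\ref{lem:mid} is a
normalized form of the quadratic upper bound, and on a point it is a normalized
form of the first step of Zoutendijk's argument. The simplification is that these
are proved together, in a form that no longer involves the direction or the
iterate, so that each step-length rule requires only a substitution.

\subsection{Limitations}

As in the original theorem, gradients and acceptance tests are exact, so
mini-batch iterations are not covered. The local rates that \citet{das} obtain
for DAS-Newton and DAS-GN are separate results and are not treated here.

\subsection{Summary}

An interval on which the mean relative slope is at most $c$ has its midpoint at
or beyond $(1-c)/(LM)$. A Wolfe step supplies such an interval, and so does a
rejected Armijo trial. Accepted steps are therefore bounded away from zero, and
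convergence follows by summing the decreases.

\end{document}
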